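\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\ED}{\mathbb E_{M,T}}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathcal T}
\newcommand{\mm}{\mathfrak m}
\newcommand{\uH}{\underline H}
\newcommand{\RR}{\mathcal R_N}
\newcommand{\BB}{\mathcal B}
\newcommand{\WN}{\mathcal W_N}
\newcommand{\NG}{\mathcal N_\Gamma}
\newcommand{\HN}{\mathcal H_N}
\newcommand{\one}{\mathbf 1}

\title{A short proof of the risk bounds for adaptive functional\\
principal components analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
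Wang, Patilea and Klutchnikoff choose the bandwidths for functional principal
components analysis by minimizing explicit bounds on the quadratic risks of the
eigen-elements. We give an elementary proof of their main theorem, which asserts
these bounds. Up to a parametric term, the risks turn out to be of smaller order
than the bounds, so none of the explicit constants needs to be computed. We obtain
the eigenfunction inequality in full generality, with an arbitrarily small leading
factor. The same is true of the eigenvalue inequality, except when the design is
random and the eigenfunction vanishes wherever the local regularity is at most twice
its minimum. An example shows that the original inequality can be false in that
case, for which we prove a corrected version.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

When rough curves are recorded with noise at discrete times, a natural way to carry
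out functional principal components analysis (FPCA) is to smooth each curve and
diagonalize the resulting sample covariance. The outcome depends on the bandwidth.
\citet{WPK}, hereafter WPK, select it separately for each eigen-element by minimizing
an explicit criterion $\BB_N$, the sum of a squared bias, a variance and a penalty
for discarded curves. Their Theorem~1 justifies the criterion: with $N$ curves, the
quadratic risk is at most about $2\BB_N$, plus a term of order $N^{-1}$.

We first recall the closest work. The notion of local regularity and the estimator
build on \citet{GKP}. The proof of WPK, the only one of which we are aware, extends
the expansions of \citet{HH06,HH09}, compares the estimator with two infeasible
empirical covariances, and evaluates the resulting moments one by one to recover
the three terms of $\BB_N$. For the eigenfunctions it also truncates an infinite
series. Other estimators have been studied on a common grid by \citet{Belhakem},
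\citet{Bourarach} and \citet{HW}, and with pooled random designs by \citet{HMW},
\citet{ZWY} and \citet{YY}. The quickest route to a rate, taken for instance by
\citet{HW}, combines a bound on the covariance error with the inequalities of Weyl
and of \citet{DK}. That route loses constant factors, and so does not by itself give
an inequality with the factor $2$.

Our proof makes constant factors irrelevant. It rests on three observations:
(i) separated increments of a rough process are nearly orthogonal, which makes the
squared bias smaller than the bias term of $\BB_N$ by a power of the bandwidth;
(ii) the stochastic error matters only after integration against an eigenfunction,
which reduces its variance; and (iii) the lower bound needed for the variance term
of $\BB_N$ is deterministic and follows from the Cauchy--Schwarz inequality. No
eigenfunction expansion of the error, infeasible estimator or truncation error
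appears, and the penalty is simply dropped. Observation (ii) goes back to
\citet{HMW}. Observation (i) is a crude but robust form of a known property of
fractional Brownian motion, whose Cameron--Martin space has more integrated
smoothness than its paths \citep{DU}. The perturbation step is the classical residual
argument of \citet{Kato} and \citet{DK}.

Section~\ref{sec:method} recalls the estimator and the criterion.
Section~\ref{sec:theory} states the results, including the one case in which the
statement of WPK must be corrected. The assumptions and the complete proofs are in
the Appendix. No result of WPK is used.

\section{Methodology}\label{sec:method}

\subsection{The data}

Let $X$ be a process on $\TT=[0,1]$ with mean $\mu$, covariance $\Gamma$ and variance
$\nu(t)=\Gamma(t,t)$. We identify a kernel with its integral operator, and write
$\|\cdot\|$ for the norms of $L^2(\TT)$ and $L^2(\TT^2)$. The eigenvalues of $\Gamma$
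are $\lambda_1\ge\lambda_2\ge\dots\ge0$, with orthonormal eigenfunctions $\psi_k$.
Near $t$, the function
\[
\theta(u,u')=\EE(X_u-X_{u'})^2
\]
behaves like $L_t^2|u-u'|^{2H_t}$, in the sense of Section~\ref{sec:reg}. Given
independent copies $X^{(1)},\dots,X^{(N)}$ of $X$, we observe
\[
Y^{(i)}_m=X^{(i)}(T^{(i)}_m)+\sigma(T^{(i)}_m)e^{(i)}_m,\qquad 1\le m\le M_i,
\]
where $\EE M_i=\mm$. The design is the collection of all $M_i$ and $T_m^{(i)}$, and
$\ED$ is the conditional expectation given the design.

\subsection{Covariance estimator}

For a kernel $K$ and a bandwidth $h$, and with $0/0=0$, put
\[
W^{(i)}_m(t)=\frac{K\{(T^{(i)}_m-t)/h\}}{\sum_{l}K\{(T^{(i)}_l-t)/h\}},\qquad
\widehat X^{(i)}_t=\sum_mW^{(i)}_m(t)Y^{(i)}_m,\qquad
w_i(t)=\sum_mW^{(i)}_m(t).
\]
Thus $w_i(t)\in\{0,1\}$ tells whether the kernel window at $t$ contains a point of
curve $i$. Let
\[
\WN(s,t)=\sum_iw_i(s)w_i(t),\qquad a_i(s,t)=\frac{w_i(s)w_i(t)}{\WN(s,t)},\qquad
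\widehat\mu(t)=\sum_ia_i(t,t)\widehat X^{(i)}_t .
\]
The estimator of WPK, including its diagonal correction, is
\[
\widehat\Gamma(s,t)=\sum_ia_i(s,t)\Big[\{\widehat X^{(i)}_s-\widehat\mu(s)\}
\{\widehat X^{(i)}_t-\widehat\mu(t)\}
-\sigma(s)\sigma(t)\sum_mW^{(i)}_m(s)W^{(i)}_m(t)\Big].
\]
As in their Theorem~1, $\sigma$ is given. Let $\widehat\lambda_j$ be the $j$th largest
positive eigenvalue of $\widehat\Gamma$, and $\widehat\psi_j$ a corresponding unit
eigenfunction with $\langle\widehat\psi_j,\psi_j\rangle\ge0$. If there is no such
eigenvalue, $\widehat\lambda_j=0$ and $\widehat\psi_j$ is any unit function.

\subsection{Risk bounds}

Fix $j$. The risks are
\[
\RR(\widehat\lambda_j;h)=\ED(\widehat\lambda_j-\lambda_j)^2,\qquad
\RR(\widehat\psi_j;h)=\ED\|\widehat\psi_j-\psi_j\|^2 .
\]
Set $\kappa_t=L_t^2h^{2H_t}\int|u|^{2H_t}K(u)\,du$ and
\[
\NG(t|s)=\WN(s,t)^2\Big/\sum_iw_i(s)w_i(t)\max_mW^{(i)}_m(t).
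\]
For $k\ge1$, define
\begin{align*}
I_{1,k}&=2\iint\{\nu(t)\kappa_s+\nu(s)\kappa_t\}\,\psi_k^2(s)\psi_j^2(t)\,ds\,dt,\\
I_{2,k}&=2\iint\Big\{\frac{\sigma^2(s)\nu(t)}{\NG(t|s)}
 +\frac{\sigma^2(t)\nu(s)}{\NG(s|t)}\Big\}\psi_k^2(s)\psi_j^2(t)\,ds\,dt,\\
I_{3,k}&=\iint\operatorname{Var}(X_sX_t)\Big\{\frac1{\WN(s,t)}-\frac1N\Big\}
 \psi_k^2(s)\psi_j^2(t)\,ds\,dt .
\end{align*}
The criterion of WPK is $\BB_N=\BB_{1,N}+\BB_{2,N}+\BB_{3,N}$, where, for a
truncation level $K_0$,
\[
\BB_{r,N}(\widehat\lambda_j;h)=I_{r,j},\qquad
\BB_{r,N}(\widehat\psi_j;h)=\sum_{k\le K_0,\;k\ne j}
\frac{I_{r,k}}{(\lambda_j-\lambda_k)^2},\qquad r=1,2,3.
\]
All these terms are non-negative. We write
$\BB^\circ_N=\BB_{1,N}+\BB_{2,N}\le\BB_N$.

\section{Theoretical properties}\label{sec:theory}

\subsection{Risk bounds for the eigen-elements}

Let $\rho=\min(\lambda_j-\lambda_{j+1},\lambda_{j-1}-\lambda_j)$, with
$\lambda_0=\infty$. If $\rho>0$, then $\lambda_j\ge\rho>0$, so $\psi_j$ is continuous.
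Define
\[
\uH=\min_{t\in\TT}H_t,\qquad \uH_j=\inf\{H_t:\psi_j(t)\ne0\}.
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:data} and~\ref{ass:smooth} hold and that $\rho>0$.
There exist an integer $K_*$ and events $\Omega_N$, determined by the design and of
probability $1-O(N^{-1})$, with the following property. For all $\varepsilon>0$ and
$K_0\ge K_*$, there is a constant $C_\varepsilon$ such that, for large $N$, on
$\Omega_N$ and for all $h\in\HN$:
\begin{enumerate}[(a)]
\item $\RR(\widehat\psi_j;h)\le\varepsilon\,\BB^\circ_N(\widehat\psi_j;h)
+C_\varepsilon/N$;
\item $\RR(\widehat\lambda_j;h)\le\varepsilon\,\BB^\circ_N(\widehat\lambda_j;h)
+C_\varepsilon/N$, if the design is common or $\uH_j\le2\uH$;
\item $\RR(\widehat\lambda_j;h)\le\varepsilon\,\BB^\circ_N(\widehat\lambda_j;h)
+\varepsilon h^{4\uH}+C_\varepsilon/N$, in all cases.
\end{enumerate}
The same holds if the risks are defined with $\EE$ in place of $\ED$.
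\end{theorem}

Theorem~1 of WPK asserts, uniformly over $\HN$, that
\begin{align}
\RR(\widehat\lambda_j;h)&\le2\,\BB_N(\widehat\lambda_j;h)\{1+o_\PP(1)\}
+O_\PP(N^{-1}),\label{eq:wpk1}\\
\RR(\widehat\psi_j;h)&\le(2+C)\,\BB_N(\widehat\psi_j;h)\{1+o_\PP(1)\}
+O_\PP(N^{-1}),\label{eq:wpk2}
\end{align}
for any $C>0$ and some $K_0$ depending on $C$. With $\varepsilon=2$, part (a) gives
\eqref{eq:wpk2}, for a $K_0$ that does not depend on $C$, and part (b) gives
\eqref{eq:wpk1}. Since $\varepsilon$ is arbitrary, (a) and (b) also show that the risk
is negligible compared with $\BB_N$ whenever $N\BB_N\to\infty$. We do not identify
the constant in the term of order $N^{-1}$.

\subsection{The exceptional case}

The condition $\uH_j\le2\uH$ fails only if $\psi_j$ vanishes on the whole set
$\{t:H_t\le2\uH\}$. It therefore holds if $H$ is constant, if $\uH\ge1/2$, or if
$\psi_j$ vanishes identically on no interval. WPK do not impose it in their theorem,
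but it cannot simply be omitted.

\begin{proposition}\label{prop:ex}
There is a Gaussian model with independent design and $\HN=\{h\}$, satisfying
Assumptions~\ref{ass:data} and~\ref{ass:smooth} and $\lambda_1>\lambda_2$, in which,
for some $c>0$,
\[
\BB_N(\widehat\lambda_1;h)=O_\PP(N^{-1})\qquad\text{and}\qquad
\PP\{\RR(\widehat\lambda_1;h)\ge cN^{-4/5}\}\to1 .
\]
This holds for either definition of the risk. In particular, \eqref{eq:wpk1} fails.
\end{proposition}

In this example the eigenvalue error is dominated by a second-order perturbation
term, which comes from a rough region that $\BB_N(\widehat\lambda_1;h)$ ignores.
Proposition~\ref{prop:ex} plays no part in the proof of Theorem~\ref{thm:main}.

\appendix
\section{Appendix}

\subsection{Local regularity in quadratic mean}\label{sec:reg}

Let $H:\TT\to(0,1)$ and $L:\TT\to(0,\infty)$ be Lipschitz, and let
$\overline H=\max H$. We write $X\in\mathcal X(H,L)$ if there are positive constants
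$\Delta_0,\mathfrak a,\mathfrak A,S,\beta$ such that, whenever $u\le t\le u'$ and
$u'-u\le\Delta_0$,
\begin{align}
&\EE|X_u-X_{u'}|^{2k}\le\tfrac12\,k!\,\mathfrak a\,\mathfrak A^{k-2}
\quad\text{for all }k\ge2,\tag{H1}\label{H1}\\
&\big|\theta(u,u')-L_t^2|u-u'|^{2H_t}\big|\le S|u-u'|^{2H_t+2\beta}.
\tag{H2}\label{H2}
\end{align}

\subsection{Assumptions}

These are Assumptions 1 and 3 of WPK.

\begin{assumption}\label{ass:data}
The process $X$ belongs to $\mathcal X(H,L)$, and $\sigma$ is positive and Lipschitz.
The errors $e_m^{(i)}$ are iid and sub-Gaussian, with mean $0$ and variance $1$. The
curves, the errors, the $M_i$ and the observation times are mutually independent, and
$\log N/\log\mm$ stays in a compact subset of $(0,\infty)$. The design is one of the
following.
\begin{itemize}
\item Common: all curves are observed at the same $\mm$ non-random times.
\item Independent: the $M_i$ are independent, $M_i/\mm$ stays in a compact subset of
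$(0,\infty)$, and the times are iid with a positive Lipschitz density $f_T$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:smooth}
The kernel $K$ is a bounded symmetric density supported on $[-1,1]$, and is bounded
away from zero on some interval. The bandwidth range satisfies $\sup\HN\to0$ and
$N(\mm\inf\HN)^2/\log^{\varrho}N\to\infty$ for some $\varrho>1$.
\end{assumption}

Two conditions are implicit in the definitions of WPK, and we keep them. First,
$\EE X_t^4<\infty$, since $\BB_N$ involves $\operatorname{Var}(X_sX_t)$. Second, with
a common design only bandwidths for which $\WN>0$ almost everywhere are considered,
since $\BB_N$ involves $1/\WN$. Taking $\TT=[0,1]$ loses nothing, because rescaling
a compact interval multiplies the risks and the terms of $\BB_N$ by constants.

\subsection{Technical results}

From now on $N$ is large, $h\in\HN$, and
\[
\lambda=\lambda_j,\qquad\psi=\psi_j,\qquad\Delta=\widehat\Gamma-\Gamma,\qquad
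p=\min(1,\mm h),\qquad v=\frac1{Np^2}.
\]
The symbols $\lesssim$, $\asymp$, $O$ and $o$ denote non-random bounds, uniform in
$h$, in the design, in $i$ and in the time arguments. Statements about kernels are
meant almost everywhere. Assumption~\ref{ass:smooth} gives $v\log^\varrho N=o(1)$, and
\eqref{H2} gives
\begin{equation}\label{eq:incr}
\theta(u,s)\lesssim h^{2H_s}\qquad\text{for }|u-s|\le h .
\end{equation}
The first lemma contains all that we need about the randomness of the design.

\begin{lemma}\label{lem:design}
There is an event $\Omega_N$, determined by the design and of probability
$1-O(N^{-1})$, on which $\WN(s,t)\gtrsim Np^2$ for all $h\in\HN$.
\end{lemma}

\begin{proof}
With a common design $\WN=N$, so let the design be independent. By symmetry, $K>0$ on
$\pm J$ for some interval $J\subset[0,1]$. For each $t$, one of the intervals
$t\pm hJ$ lies in $\TT$. It contains a dyadic interval of length $\ell$, where $\ell$
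is the power of $2$ in $(h|J|/4,h|J|/2]$. It is thus enough to count the curves that
have a point in each of two given dyadic intervals of length $\ell$.

Reserving half of the points of a curve for each interval shows that the curve
qualifies with probability at least
$\EE\{1-(1-\ell\min f_T)^{\lfloor M_i/2\rfloor}\}^2\gtrsim p^2$. By Chernoff's
inequality, the count is below half its mean with probability at most
$\exp(-cNp^2)\le\exp(-c\log^\varrho N)$. Since
$\ell\gtrsim\inf\HN\ge(\mm\sqrt N)^{-1}$, the number of pairs of intervals, over all
$h\in\HN$, is at most polynomial in $N$. A union bound concludes.
\end{proof}

The next lemma is the key step. For continuous $f$, let
$\omega_f(s)=\max\{|f(u)-f(s)|:u\in\TT,\ |u-s|\le h\}$.

\begin{lemma}\label{lem:gain}
There is $\delta\in(0,\uH]$ such that, for every square-integrable random variable
$Z$, the function $f(t)=\EE(ZX_t)$ satisfies
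\[
\int h^{-2H_s}\,\omega_f^2(s)\,ds\lesssim h^{\delta}\,\EE Z^2 .
\]
\end{lemma}

\begin{proof}
Assume $\EE Z^2=1$. Let $\alpha=1-\overline H$, $\gamma=\min(2\beta,1/2)$ and
$n=\lceil h^{-\gamma/4}\rceil$. Cut $\TT$ into $\lceil1/(nh)\rceil$ equal blocks, and
each block into $n$ equal cells. The cell length is between $h/2$ and $h$.

Fix a block and a point $t$ in it, and put $\eta=H_t$ and $\ell=3nh\le h^{1/2}$. Within
distance $h$ of the block, $H$ and $L$ vary by $O(\ell)$. There,
$h^{H_u}\asymp h^\eta$ and $\ell^{H_u}\asymp\ell^\eta$, and the mean value theorem
gives $|x^{2H_u}-x^{2\eta}|\lesssim\ell^{2\eta+1}\log(1/\ell)$ for $0\le x\le\ell$. By
\eqref{H2}, for $u,u'$ within distance $h$ of the block,
\begin{equation}\label{eq:frozen}
\big|\theta(u,u')-L_t^2|u-u'|^{2\eta}\big|\lesssim\ell^{2\eta+\gamma}
\lesssim n^3h^{2\eta+\gamma}\lesssim h^{2\eta}/n .
\end{equation}

Let $s_k$ maximize $\omega_f$ over the $k$th closed cell. Choose $u_k$ with
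$|u_k-s_k|\le h$, and a sign, so that $D_k=\pm(X_{u_k}-X_{s_k})$ satisfies
$\EE(ZD_k)=\omega_f(s_k)$. We claim that
\[
|\EE(D_kD_l)|\lesssim h^{2\eta}(1+|k-l|)^{-\alpha},\qquad1\le k,l\le n .
\]
For $|k-l|<10$ this follows from \eqref{eq:incr}. Otherwise write
\[
2\,|\EE(D_kD_l)|=|\theta(u_k,s_l)+\theta(s_k,u_l)-\theta(u_k,u_l)-\theta(s_k,s_l)|.
\]
The segments joining $s_k$ to $u_k$ and $s_l$ to $u_l$ are at least $|k-l|h/4$ apart,
so on their product the mixed derivative of $|u-u'|^{2\eta}$ is
$O\{(|k-l|h)^{2\eta-2}\}$. With \eqref{eq:frozen}, this bounds the last display by a
multiple of $h^{2\eta}(|k-l|^{2\eta-2}+n^{-1})$, and the claim follows.

By the Cauchy--Schwarz inequality and the claim,
\[
\frac1n\sum_k\omega_f(s_k)=\EE\Big(Z\,\frac1n\sum_kD_k\Big)
\le\Big\{\frac1{n^2}\sum_{k,l}\EE(D_kD_l)\Big\}^{1/2}\lesssim h^\eta n^{-\alpha/2}.
\]
Also $\omega_f\lesssim h^\eta$ on the block, by \eqref{eq:incr}. The average of
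$h^{-2H_s}\omega_f^2(s)$ over each block is therefore $O(n^{-\alpha/2})$. Take
$\delta=\min(\alpha\gamma/8,\uH)$.
\end{proof}

We now split the covariance error into a bias and a fluctuation. Let
$\Phi(x)=\min(x^2,x^4)$ and
\[
g(s,t)=\sum_ia_i(s,t)\sum_mW_m^{(i)}(s)\{\Gamma(T_m^{(i)},t)-\Gamma(s,t)\}.
\]

\begin{lemma}\label{lem:split}
On $\Omega_N$ we have $\Delta=b+U$, where $b$ is determined by the design,
\begin{equation}\label{eq:b}
b(s,t)=g(s,t)+g(t,s)+O\big(h^{H_s+H_t}+h\one\{|s-t|\le2h\}\big),
\end{equation}
and
\begin{equation}\label{eq:U}
\ED\|U\|^2\lesssim v,\qquad
\ED\big\{\|U\psi\|^2+\Phi(\|U\|)\big\}\lesssim pv+o(v).
\end{equation}
\end{lemma}

\begin{proof}
All moments are conditional on the design. Only curves with $w_i(t)=1$ contribute at
$t$. For these, as in WPK, write
\[
Z_i(t):=\widehat X_t^{(i)}-\mu(t)=\{X_t^{(i)}-\mu(t)\}+B_i(t)
+\sum_mW_m^{(i)}(t)\sigma(T_m^{(i)})e_m^{(i)},
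\]
where $B_i(t)=\sum_mW_m^{(i)}(t)\{X^{(i)}(T_m^{(i)})-X_t^{(i)}\}$. By \eqref{eq:incr},
$\ED B_i^2(t)\lesssim h^{2H_t}$. By \eqref{H1} and Minkowski's inequality,
$Z_i(t)-X_0^{(i)}$ has bounded moments of every order. Since $\EE X_0^4<\infty$, the
variables $Z_i^4(t)$ are uniformly integrable, and so are the squares of
$\xi_i(s,t)=Z_i(s)Z_i(t)$.

The $a_i$ are non-negative, sum to one, and are $O(v)$ by Lemma~\ref{lem:design}. For
independent centered variables $\zeta_i$, expanding the power thus gives
\begin{equation}\label{eq:mom}
\ED\Big|\sum_ia_i\zeta_i\Big|^k\lesssim v^{k/2}\max_i\ED|\zeta_i|^k,\qquad k=2,4 .
\end{equation}

\emph{The decomposition.} Put $\bar Z(s|t)=\sum_ia_i(s,t)Z_i(s)$. Before the diagonal
correction, $\widehat\Gamma$ equals $\sum_ia_i\xi_i+Q$, where
\[
Q(s,t)=\bar Z(s|s)\bar Z(t|t)-\bar Z(s|s)\bar Z(t|s)-\bar Z(s|t)\bar Z(t|t).
\]
Each $\bar Z(s|\cdot)$ has mean $O(h^{H_s})$ and, by \eqref{eq:mom}, fourth central
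moment $O(v^2)$. Let $Q_0$ be obtained from $Q$ by replacing every factor with its
mean. Then $Q_0=O(h^{H_s+H_t})$ and $\ED(Q-Q_0)^2\lesssim v(h^{2\uH}+v)=o(v)$. Define
\[
U_0=\sum_ia_i(\xi_i-\ED\xi_i),\qquad U=U_0+Q-Q_0,\qquad b=\Delta-U .
\]
Multiplying out $Z_i(s)Z_i(t)$ gives
\begin{multline*}
\sum_ia_i\ED\xi_i=\Gamma(s,t)+g(s,t)+g(t,s)+O(h^{H_s+H_t})\\
+\sum_ia_i\sum_mW_m^{(i)}(s)W_m^{(i)}(t)\sigma^2(T_m^{(i)}).
\end{multline*}
Since $\sigma$ is Lipschitz, the diagonal correction cancels the last sum up to
$O(h\one\{|s-t|\le2h\})$. This proves \eqref{eq:b}.

\emph{The fluctuation.} The first bound in \eqref{eq:U} follows from \eqref{eq:mom}.
For fixed $s$, the numbers $A_i=\int a_i(s,t)\,dt$ sum to one, and
$A_i\lesssim v\int w_i\le v\min(1,2hM_i)\lesssim pv$. As $\psi$ is bounded,
independence and Minkowski's inequality give
\[
\ED\{(U_0\psi)(s)\}^2\lesssim\sum_iA_i^2\lesssim pv .
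\]
Hence $\ED\|U\psi\|^2\lesssim pv+o(v)$. Finally, split each $\xi_i$ according to
whether $|\xi_i|\le v^{-1/8}$ or not, and center both parts. Use
$\Phi(x+y)\le16(x^4+y^2)$, and apply \eqref{eq:mom} with $k=4$ to the first parts and
with $k=2$ to the second. By uniform integrability,
\[
\ED\Phi(\|U\|)\lesssim v^{3/2}
+v\sup_{i,s,t}\ED\big[\xi_i^2\one\{|\xi_i|>v^{-1/8}\}\big]+o(v)=o(v).\qedhere
\]
\end{proof}

The last lemma is deterministic. It uses Weyl's inequality
$\sup_k|\widehat\lambda_k-\lambda_k|\le\|\Delta\|$, a consequence of the min--max
principle.

\begin{lemma}\label{lem:pert}
Suppose $\Delta=b+U$ with $\|b\|\le\rho/8$, and put $V=\|U\psi\|^2+\Phi(\|U\|)$. Then
\[
\|\widehat\psi_j-\psi\|^2\lesssim\|b\psi\|^2+V,\qquad
(\widehat\lambda_j-\lambda)^2\lesssim\langle b\psi,\psi\rangle^2+\|b\psi\|^4+V .
\]
\end{lemma}

\begin{proof}
If $\|U\|>\rho/8$, the left sides are at most $4$ and $4\|U\|^2$, and both are
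$\lesssim\Phi(\|U\|)$. Otherwise $\|\Delta\|\le\rho/4$. By Weyl's inequality and
$\lambda\ge\rho$, we have $\widehat\lambda_j>0$, and the spectrum of $\widehat\Gamma$
on $\widehat\psi_j^{\perp}$ is at distance at least $3\rho/4$ from $\lambda$. Put
$c=\langle\widehat\psi_j,\psi\rangle\ge0$. Projecting the identity
$(\widehat\Gamma-\lambda)\psi=\Delta\psi$ on $\widehat\psi_j^\perp$ and on
$\widehat\psi_j$ gives
\[
\sqrt{1-c^2}\le\frac{4\|\Delta\psi\|}{3\rho}\le\frac13,\qquad
c\,(\widehat\lambda_j-\lambda)=\langle\Delta\psi,\psi\rangle
+\langle\Delta\psi,\widehat\psi_j-\psi\rangle .
\]
Thus $\|\widehat\psi_j-\psi\|^2=2(1-c)\lesssim\|\Delta\psi\|^2$ and
$|\widehat\lambda_j-\lambda|\lesssim|\langle\Delta\psi,\psi\rangle|+\|\Delta\psi\|^2$.
Substitute $\Delta=b+U$ and use $\|U\psi\|\le\rho/8$.
\end{proof}

\subsection{Main results: the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on $\Omega_N$. Let $\zeta=\langle X-\mu,\psi\rangle$. Lemma~\ref{lem:gain}
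applies to the functions $\Gamma(\cdot,t)$, $\psi$ and $\mu$, with $Z=X_t-\mu(t)$,
$Z=\zeta/\lambda$ and $Z=1$, respectively.

\emph{Step 1: upper bounds for the risks.} We have
$|g(s,t)|\le\omega_{\Gamma(\cdot,t)}(s)$. If $H\ge\eta$ on a measurable set
$A\subset\TT$, then \eqref{eq:b} and Lemma~\ref{lem:gain} give
\[
\iint_{A\times A}b^2\lesssim h^{2\eta+\delta}+h^{2\eta+2\uH}+h^3
\lesssim h^{2\eta+\delta}.
\]
Taking $A=\TT$ and then $A=\{\psi\ne0\}$, we obtain
\[
\|b\psi\|^2\le\|b\|^2\lesssim h^{2\uH+\delta},\qquad
\langle b\psi,\psi\rangle^2\lesssim h^{2\uH_j+\delta}.
\]
In particular $\|b\|\le\rho/8$ and $\|b\psi\|^4\lesssim h^{4\uH+2\delta}$. If
$\uH_j\le2\uH$, it follows that $\|b\psi\|^4\lesssim h^{2\uH_j+\delta}$.

The last bound also holds for every common design. Indeed, $a_i=1/N$ in that case, so
\[
(g\psi)(s)=\lambda\sum_mW_m^{(1)}(s)\{\psi(T_m^{(1)})-\psi(s)\}.
\]
A term of this sum vanishes unless $|T_m^{(1)}-s|\le h$ and one of the two points
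lies in $\{\psi\ne0\}$. Applying \eqref{eq:incr} at that point shows that the
difference in braces is $O(h^{\uH_j})$. The other terms of \eqref{eq:b} are
$O(h^{H_t})$, hence $O(h^{\uH_j})$ where $\psi(t)\ne0$. So
$\|b\psi\|^4\lesssim h^{4\uH_j}\le h^{2\uH_j+\delta}$.

Lemmas~\ref{lem:split} and~\ref{lem:pert} now yield
\begin{equation}\label{eq:rates}
\RR(\widehat\psi_j;h)\lesssim h^{2\uH+\delta}+pv+o(v),\qquad
\RR(\widehat\lambda_j;h)\lesssim h^{2\uH_j+\delta}+pv+o(v),
\end{equation}
where $h^{4\uH+2\delta}=o(h^{4\uH})$ must be added to the second bound if the
condition in (b) fails. Outside $\Omega_N$ the conditional risks remain bounded,
because $\sum_ia_i\le1$ and the $\widehat X_t^{(i)}$ have bounded fourth moments. Since
$\PP(\Omega_N^c)\lesssim N^{-1}\le pv$, the same bounds hold for the unconditional
risks.

\emph{Step 2: the variance term absorbs $pv+o(v)$.} Let $n_i(t)$ be the number of
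points of curve $i$ in $[t-h,t+h]$. If $w_i(t)=1$, then
$\max_mW_m^{(i)}(t)\ge1/n_i(t)$. By the Cauchy--Schwarz inequality,
\[
\NG(t|s)\le\sum_iw_i(s)w_i(t)n_i(t)\le\sum_in_i(s)n_i(t),\qquad\text{so}\qquad
\iint\NG\le\sum_i(2hM_i)^2\lesssim N(\mm h)^2 .
\]
Fix $k$, and put $G(s,t)=\sigma^2(s)\nu(t)\psi_k^2(s)\psi^2(t)$. Mercer's theorem
gives $\nu\ge\lambda\psi^2$, so $\iint\sqrt G>0$. By Cauchy--Schwarz again,
\[
I_{2,k}\ge\iint\frac{G(s,t)}{\NG(t|s)}\,ds\,dt
\ge\frac{\big(\iint\sqrt G\big)^2}{\iint\NG}\gtrsim\frac1{N(\mm h)^2}.
\]
Hence $v\lesssim I_{2,k}+N^{-1}$. Moreover $pv\le\tau v+(\tau N)^{-1}$ for every
$\tau>0$, because $p\le\tau+p^2/\tau$. Choosing $\tau$ small, any fixed multiple of
$pv+o(v)$ is eventually at most $\varepsilon\BB_{2,N}+C_\varepsilon/N$. This applies
to the eigenvalue, and to the eigenfunction once $K_0\ge2$.

\emph{Step 3: the bias term absorbs the powers of $h$.} Since $\int\nu\psi^2>0$, we
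have $I_{1,k}\gtrsim\int h^{2H_s}\psi_k^2(s)\,ds$. Consequently,
\begin{equation}\label{eq:absorb}
\int_{\{H\le\eta+\delta/4\}}\psi_k^2>0\quad\Longrightarrow\quad
h^{2\eta+\delta}\lesssim h^{\delta/2}I_{1,k}.
\end{equation}
By continuity, this applies with $k=j$ and $\eta=\uH_j$. As $\sup\HN\to0$, parts (b)
and (c) follow from \eqref{eq:rates} and Step~2.

For (a), let $J$ be a non-degenerate interval on which $H\le\uH+\delta/4$. Suppose
that every $\psi_k$ with $k\ne j$ and $\lambda_k>0$ vanishes on $J$. The
Karhunen--Lo\`eve expansion then reduces to $X_s=\mu(s)+\zeta\psi(s)$ on $J$, so that
\[
\theta(s,s+h)\le\omega_\mu^2(s)+\lambda\,\omega_\psi^2(s)\qquad\text{for }s,s+h\in J .
\]
Multiply by $h^{-2H_s}$, integrate over these $s$, and let $h\to0$. The left side tends
to $\int_JL^2>0$ by \eqref{H2}, and the right side tends to $0$ by
Lemma~\ref{lem:gain}. This contradiction shows that \eqref{eq:absorb} applies with
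$\eta=\uH$ for some $k\ne j$. Part (a) follows with $K_*=\max(k,2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
\emph{The process.} Let $H$ be smooth and non-decreasing, equal to $1/10$ on $[0,1/2]$
and to $1/2$ on $[2/3,1]$. Let
\[
F(t,\eta)=c(\eta)\int_{\mathbb R}(e^{ity}-1)|y|^{-\eta-1/2}\,d\widetilde W(y)
\]
be the harmonizable representation of standard fractional Brownian motion of index
$\eta$, and let $F_t=F(t,H_t)$ be the associated multifractional Brownian motion.
Differentiating the integrand shows that $\eta\mapsto F(t,\eta)$ is Lipschitz in
quadratic mean on $[1/10,1/2]$, uniformly in $t\in\TT$. Hence
\[
\{\EE(F_u-F_{u'})^2\}^{1/2}=|u-u'|^{H_t}+O(|u-u'|),\qquad u\le t\le u' .
\]
For $s\le1/2$ and $t\ge2/3$, $\EE(F_sF_t)$ is a constant multiple of
$s^{3/5}+t^{3/5}-(t-s)^{3/5}$ \citep{ACL}.

Let $\psi$ be a smooth unit function, positive on $(3/4,7/8)$ and zero elsewhere, and
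define $t_0$ by $\int(t-t_0)\psi(t)\,dt=0$. Let $q$ be continuous, affine on
$[1/2,2/3]$, with
\[
q(t)=\sum_{k\ge3}2^{-k/5}\cos(2^{k+1}\pi t)\ \text{ on }[0,1/2],\qquad
q(t)=t-t_0\ \text{ on }[2/3,1].
\]
Then $q$ is $1/5$-H\"older and $\langle q,\psi\rangle=0$. With standard normal
$\zeta_1,\zeta_2$, independent of each other and of $F$, set
\[
X=F-\langle F,\psi\rangle\psi+\zeta_1q+\sqrt\lambda\,\zeta_2\psi .
\]
For a large constant $\lambda$, the leading eigenvalue is simple and equals $\lambda$,
with eigenfunction $\psi$. In quadratic mean, the increments of $X-F$ are
$O(|u-u'|^{1/5})$ everywhere and $O(|u-u'|)$ on $[1/2,1]$. So \eqref{H2} holds with
$L=1$ and $\beta=1/40$, and \eqref{H1} holds because $X$ is Gaussian. On
$[1/16,1/2]\times[2/3,1]$, the function $\Gamma(s,t)-q(s)q(t)$ is Lipschitz.

\emph{The design.} Let $N=\mm$ run through the powers of $2$, and let $M_i$ equal
$\mm/2$ or $3\mm/2$ with equal probabilities. Let $f_T$ be a positive Lipschitz
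density, equal to $1$ on $[0,1/2]$ and strictly increasing on $[2/3,1]$. Take standard
normal noise, $K(u)=\frac34(1-u^2)_+$ and $h=x/\mm$, where $x<1$ is a power of $2$
fixed below. Both assumptions hold, and $v\asymp h\asymp N^{-1}$. On $\Omega_N$ we have
$\NG\ge\WN\gtrsim N$. As $H=1/2$ on the support of $\psi$, this gives
$\BB_N(\widehat\lambda_1;h)\lesssim N^{-1}$.

\emph{An off-diagonal coefficient of $\Delta$.} Let
$\varphi(s)=4\cos(\pi s/h)\one\{1/8\le s\le1/4\}$ and
$z=\langle\Delta\psi,\varphi\rangle$. Then $\|\varphi\|=1$,
$\langle\varphi,\psi\rangle=0$ and, by orthogonality of the trigonometric system,
\begin{equation}\label{eq:fourier}
\int\varphi(s)q(s+hu)\,ds=\tfrac14(2h)^{1/5}\cos(\pi u),\qquad|u|\le1 .
\end{equation}
Put $\widehat q_i(s)=\sum_mW_m^{(i)}(s)q(T_m^{(i)})$. For $s$ and $t$ in the supports
of $\varphi$ and $\psi$, \eqref{eq:b} gives
$b(s,t)=q(t)\{\sum_ia_i\widehat q_i(s)-q(s)\}+O(h^{1/2})$. Since
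$\langle q,\psi\rangle=0$ and $\|U\|=O_\PP(h^{1/2})$,
\[
z=\iint\varphi(s)\psi(t)q(t)\sum_ia_i(s,t)\widehat q_i(s)\,ds\,dt+O_\PP(h^{1/2}).
\]
Given which curves are selected at $(s,t)$, their values $\widehat q_i(s)$ are iid and
bounded. Their number is binomial, with success probability bounded away from zero.
The sum over $i$ therefore differs from
$\EE\{\widehat q_1(s)\mid w_1(s)w_1(t)=1\}$ by $O(N^{-1/2})$ in quadratic mean,
uniformly in $(s,t)$.

Given in addition that $n_1(s)=n$, the points of the first curve near $s$ are
$s+hu_l$, with $u_1,\dots,u_n$ iid uniform on $[-1,1]$. The conditional law of $n_1(s)$
does not depend on $s$. Hence, by \eqref{eq:fourier},
\[
z=\tfrac14(2h)^{1/5}\int\psi(t)(t-t_0)\Lambda_N(t)\,dt+O_\PP(h^{1/2}),
\]
where
\[
\Lambda_N(t)=\EE\{\chi_{n_1(s)}\mid w_1(s)w_1(t)=1\},\qquad
\chi_n=\EE\,\frac{\sum_{l\le n}K(u_l)\cos(\pi u_l)}{\sum_{l\le n}K(u_l)} .
\]
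Here $|\chi_n|\le1$ and $\chi_1=0$. Since $K(u)$ and $\cos(\pi u)$ both decrease
strictly in $|u|$,
\[
\chi_2=\EE\,\frac{\{K(u_1)-K(u_2)\}\{\cos(\pi u_1)-\cos(\pi u_2)\}}
{2\{K(u_1)+K(u_2)\}}>0 .
\]

Given $M_1=r\mm/2$, with $r\in\{1,3\}$, the pair $(n_1(s),n_1(t))$ converges in law to
independent Poisson variables with means $rx$ and $rxf_T(t)$. If $P_r$ denotes the
first of them, then $\bar\chi_r=\EE(\chi_{P_r}\mid P_r\ge1)=\chi_2rx/2+O(x^2)$. Fix $x$
so small that $\bar\chi_3>\bar\chi_1$. Then $\Lambda_N(t)$ converges to a weighted mean
$\Lambda(t)$ of $\bar\chi_3$ and $\bar\chi_1$, with weights in the ratio
\[
\frac{(1-e^{-3x})(1-e^{-3xf_T(t)})}{(1-e^{-x})(1-e^{-xf_T(t)})}
=(1+e^{-x}+e^{-2x})\big(1+e^{-xf_T(t)}+e^{-2xf_T(t)}\big).
\]
So $\Lambda$ is strictly decreasing on the support of $\psi$, and
\[
\int\psi(t)(t-t_0)\Lambda(t)\,dt=\int\psi(t)(t-t_0)\{\Lambda(t)-\Lambda(t_0)\}\,dt<0 .
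\]
By dominated convergence, $h^{-1/5}z$ tends in probability to a non-zero constant.

\emph{The eigenvalue.} With probability tending to one, $\|\Delta\|\le\lambda$. The
Rayleigh quotient of $\widehat\Gamma$ at $\psi+\tau\varphi$, with $\tau=z/(2\lambda)$,
then gives
\[
(1+\tau^2)(\widehat\lambda_1-\lambda)\ge\langle\Delta\psi,\psi\rangle+2\tau z
-2\lambda\tau^2=\langle\Delta\psi,\psi\rangle+\frac{z^2}{2\lambda}.
\]
By Lemma~\ref{lem:split}, $\langle\Delta\psi,\psi\rangle=O_\PP(h^{1/2})$, whereas $z^2$
is of exact order $h^{2/5}$. Thus, for some $c>0$, the event
$\{\widehat\lambda_1-\lambda\ge cN^{-2/5}\}$ has probability tending to one. Its
conditional probability given the design then tends to one in probability. This
proves the lower bound for both definitions of the risk.
\end{proof}

\end{document}
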